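# Minimax Masked Prediction with Arbitrarily Dependent Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence models are usually pretrained by hiding some tokens and predicting them from the others. One document supplies many prediction tasks, but these tasks are dependent, so it is unclear how many samples the document is worth. For next-token prediction the chain rule gives the answer. In this paper, we give the answer for every fixed masking scheme, with no assumption on the dependence between tokens. With $N$ documents and a class of $M$ predictors, the minimax excess cross-entropy is $\alpha\log M/(N+1)$ up to a factor of $e$. Here $\alpha$ is the largest mass that the scheme puts on an antichain of prediction tasks. We also determine the minimax Hellinger risk for all $M$ and $N$. In particular, a document of length $T$ is worth $T$ samples under masked diffusion, order $\sqrt T$ under independent masking at a fixed rate, and one sample when the number of masked tokens is fixed. These three orders are tight already for binary tokens.

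## 1 Introduction

Masked prediction is a general way of learning from unlabeled sequences. It has two components: a *known* masking scheme and a class of predictors. The scheme selects a set of visible positions and a target position. The predictor returns a distribution for the target token given the visible tokens, and it is scored by cross-entropy.

For example, autoregressive models show a prefix and ask for the next token. Masked language models and masked autoencoders hide a prescribed fraction of the input [9, 13]. Masked diffusion models draw the fraction at random [15].

For next-token prediction, estimation error is known to decrease with the total number of tokens [21, 27]. The arguments use the fact that the contexts are nested, so that the prediction errors form a martingale. Two-sided contexts are not nested, since each target can belong to the context of the others. The analyses of masked models that we know either count each document once or restrict the data distribution. This leaves a basic problem open: *for which masking schemes does a longer document count as more data, and by how much?* We solve this problem in the minimax sense. Our contributions are as follows.

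**1)** We define a partial order on prediction tasks and give an estimator whose excess loss on a new document is at most $\alpha\log M/(N+1)$, where $\alpha$ is the mass of the heaviest antichain. The bound needs no mixing, boundedness or realizability assumption. It improves the document-level rate $\log M/N$ by the factor $1/\alpha$, which can be as large as $T$.

**2)** We prove a matching lower bound for *every* scheme. For the Hellinger loss, the rate is instead governed by the heaviest union of several antichains. For the standard random masking schemes, we prove the lower bounds with binary tokens.

**3)** We show that ordinary cross-entropy minimization attains Hellinger error of order $\alpha\log M/N$ on the training contexts and on a typical new document. About $1/\alpha$ sampled masks per document suffice, up to a logarithmic factor.

### 1.1 Related Work

**Next-token prediction.** Lotfi et al. [21] use Azuma's inequality to obtain token-level bounds on the training contexts. For Markov data, Yüksel and Flammarion [27] prove token-level in-sample rates, and out-of-sample rates with an additional mixing term. For the next-token scheme, our upper bound is the classical guarantee of the progressive mixture rule [5, 26], on which our estimator builds.

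**Masked prediction.** Li et al. [20] study the asymptotic efficiency of masked objectives. They also give finite-sample bounds in which the sample size is the number of sequences. Sheriff [24] proves upper and minimax lower bounds for masked diffusion under conditional mixing. Wu and Cai [25] analyze transformers on distributions with latent structure. The papers [4, 18] ask a different question, namely what a small masked loss implies about the joint distribution. Leave-one-out prediction is Besag's pseudo-likelihood [2], which can learn from a single sample when interactions are suitably bounded [6, 8]. To our knowledge, no earlier work determines the distribution-free rate as a function of the scheme.

**Tools.** The reading of masked diffusion as autoregression in a random order is well known [15]. Averaging an exponential inequality over well-behaved subfamilies is due to Hoeffding [14], and Janson [17] developed it for fractional covers by independent sets. We use covers by chains, supplied by the theorems of Dilworth [10] and Greene and Kleitman [12]. Our lower bounds use secret sharing for general access structures [1, 16], random polynomials [23], and secret sharing from random codes [7].

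## 2 Background

A document is a random vector $X\in\Sigma^T$ with law $P$, where $\Sigma$ is a finite alphabet. A *query* is a pair $q=(V,i)$ with $V\subset[T]$ and $i\in[T]\setminus V$. A *masking scheme* is a probability distribution $\mu$ on queries. It does not depend on the document.

A *predictor* $f$ assigns a distribution $f_q(\cdot\mid x_V)$ on $\Sigma$ to each query and context. These distributions need not come from a joint law. We write $f_q[x]=f_q(x_i\mid x_V)$, and $p$ denotes the true conditionals of $P$. Logarithms are natural unless a base is shown.

The *level* of a query is $|V|$. A scheme is *exchangeable* if it draws a level from a law $\pi$ on $\{0,\dots,T-1\}$ and then a uniform query of that level. We list some common schemes.

**Next-token and multi-token prediction.** With $m$ prediction heads, $\mu$ is uniform on the queries $([a],i)$ with $0\le a<i\le\min(a+m,T)$. Next-token prediction is the case $m=1$.

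**Fixed-count masking.** A uniform set of a prescribed size is hidden, so $\pi$ is a point mass. This includes pseudo-likelihood.

**Independent masking.** Each token is hidden independently with probability $\rho\in(0,1)$, and the summed loss is divided by $\rho T$. Then $\pi=\mathrm{Bin}(T-1,1-\rho)$.

**Masked diffusion.** The previous loss is averaged over $\rho$ uniform on $(0,1)$. Then $\pi$ is uniform.

## 3 Masked Prediction Model

We observe a corpus $\mathcal D=(X^1,\dots,X^N)$ of $N\ge1$ independent documents with law $P$. We are given a class $\mathcal F$ of at most $M$ predictors, with $M\ge2$. Throughout,
$$\eta=\frac1{N+1},\qquad t=\frac{\log M}{N+1}.$$
The excess cross-entropy of $f$ on a new document $X$ is
$$\mathcal E(f)=\sum_q\mu(q)\,\mathbb E\,\mathrm{KL}\big(p_q(\cdot\mid X_V)\,\|\,f_q(\cdot\mid X_V)\big).$$
We also use the squared Hellinger distance
$$h^2(a,b)=1-\sum_s\sqrt{a_sb_s}=\tfrac12\sum_s(\sqrt{a_s}-\sqrt{b_s})^2,$$
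which satisfies $\mathrm{TV}^2/2\le h^2\le\mathrm{KL}/2$. Let $h_q^2(f;X)$ be this distance between $p_q(\cdot\mid X_V)$ and $f_q(\cdot\mid X_V)$, and set
$$H(f;X)=\sum_q\mu(q)h_q^2(f;X),\qquad \mathcal H(f)=\mathbb E\,H(f;X).$$

**Assumption RE.** Some $f\in\mathcal F$ has $\mathcal E(f)=0$.

The minimax risk of the scheme is
$$\mathcal E^*=\sup_{\Sigma,\ |\mathcal F|\le M}\ \inf_{\hat f}\ \sup_{P\text{ satisfying (RE)}}\mathbb E\,\mathcal E(\hat f).$$
The estimator sees the whole corpus and may return any predictor. We define $\mathcal H^*$ in the same way. We write $\mathcal E_2^*$ and $\mathcal H_2^*$ when $\Sigma=\{0,1\}$.

**Definition 1.** Write $(V,i)\prec(V',i')$ if $V\cup\{i\}\subseteq V'$. This is a strict partial order. A *chain* is a set of pairwise comparable queries, and an *antichain* is a set of pairwise incomparable queries. Let $\alpha_r$ be the largest $\mu$-mass of a union of $r$ antichains, and put
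$$\alpha=\alpha_1,\qquad \Phi(t)=\min(t,1)\,\alpha_{\lceil t\rceil}.$$

Thus $q\prec q'$ means that the context of $q'$ shows both the context and the answer of $q$. Since $\alpha_r$ is nondecreasing and subadditive in $r$,
$$\Phi(t)\le2\alpha t,\qquad\text{and}\qquad \Phi(t)\le c\,\alpha_r\ \text{ whenever } t\le cr,\ \ c,r\in\mathbb N. \tag{1}$$

A scheme with light antichains can be decomposed into long chains.

**Proposition 2.** *For each integer $r\ge1$ there are a random chain $C$ and a number $\tau\ge0$ such that $\nu(q):=\tau\Pr(q\in C)$ satisfies $\nu\le\mu$ and*
$$r\tau+\sum_q\big(\mu(q)-\nu(q)\big)=\alpha_r. \tag{2}$$
*For $r=1$ one can take $\nu=\mu$ and $\tau=\alpha$.*

**Example 3.** For an exchangeable scheme, $\alpha_r$ is the sum of the $r$ largest masses of $\pi$. The lower bound holds because each level is an antichain. The upper bound is Lubell's argument [22]. Revealing the positions in a uniformly random order gives a chain with one uniform query at each level. If a union of $r$ antichains contains a fraction $b_k\in[0,1]$ of level $k$, then $\sum_kb_k\le r$, because the chain meets the union at most $r$ times.

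For multi-token prediction, an antichain is a family of pairwise intersecting intervals $(a,i]$. Such intervals share a position, so there are at most $m(m+1)/2$ of them. This number is attained if $T\ge2m-1$, and there are $mT-m(m-1)/2$ queries in total. We obtain the following values.

| Scheme | Samples per document, $1/\alpha$ |
|---|---|
| Next-token prediction | $T$ |
| Masked diffusion | $T$ |
| $m$-token prediction, $T\ge2m-1$ | $(2T-m+1)/(m+1)$ |
| Independent masking, fixed $\rho$ | $\Theta(\sqrt T)$ |
| Fixed-count masking | $1$ |

### 3.1 Estimation Procedures

**Chain aggregation.** Fix $r$, take $(C,\tau,\nu)$ from Proposition 2, and let $C_1,\dots,C_{N+1}$ be independent copies of $C$. For $n\le N+1$, a query $q\in C_n$ and a context $x_V$, give each $f\in\mathcal F$ the weight
$$w_{n,q}(f)=\prod_{n'<n}\ \prod_{q'\in C_{n'}}f_{q'}[X^{n'}]\ \cdot\prod_{q'\in C_n,\ q'\prec q}f_{q'}[x].$$
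By Definition 1, the last product depends only on $x_V$. Let $g_{n,q}(\cdot\mid x_V)$ be the average of the $f_q(\cdot\mid x_V)$ with these weights, normalized. If all weights vanish, use the uniform distribution. Now average over the chains and over $n$:
$$\bar g_q=\eta\sum_{n=1}^{N+1}\mathbb E_{C_1,\dots,C_n}\big[g_{n,q}\mid q\in C_n\big],\qquad
\hat f^{(r)}_q=\frac{\nu(q)}{\mu(q)}\,\bar g_q+\Big(1-\frac{\nu(q)}{\mu(q)}\Big)\mathrm{Unif}(\Sigma).$$
If $\nu(q)=0$, the output is uniform. The estimator uses only $\mu$, $\mathcal F$, the corpus and the visible tokens.

**Empirical risk minimization.** The usual procedure returns a minimizer $\tilde f\in\mathcal F$ of
$$L(f)=-\frac1N\sum_{n=1}^N\sum_q\mu(q)\log f_q[X^n].$$
In practice, each document receives $K$ sampled masks. We model them as independent random probability vectors $\omega_{nk}$ on queries, with mean $\mu$ and independent of the corpus. For instance, one may draw $V$ and spread unit mass over the hidden positions. Let $\tilde f_K\in\mathcal F$ minimize
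$$L_K(f)=-\frac1{NK}\sum_{n=1}^N\sum_{k=1}^K\sum_q\omega_{nk}(q)\log f_q[X^n].$$

## 4 Theoretical Result

We first bound the risk of chain aggregation, then show that it is optimal, and finally treat empirical risk minimization. The proofs are in Appendix A.

### 4.1 Chain Aggregation

The following lemma is the main step. It charges $\log M$ once for all the queries on all the chains.

**Lemma 4.** *For every $P$, every $r$ and every $f^\circ\in\mathcal F$,*
$$\sum_q\nu(q)\,\mathbb E\,\mathrm{KL}\big(p_q(\cdot\mid X_V)\,\|\,\bar g_q(\cdot\mid X_V)\big)\le\mathcal E(f^\circ)+\tau t.$$

**Theorem 5.** *For every scheme and every $P$,*
$$\mathbb E\,\mathcal E(\hat f^{(1)})\le\min_{f\in\mathcal F}\mathcal E(f)+\frac{\alpha\log M}{N+1}.$$
*If (RE) holds and $r=\lceil t\rceil$, then $\mathbb E\,\mathcal H(\hat f^{(r)})\le\Phi(t)$. If in addition $|\Sigma|=2$, then $\mathbb E\,\mathcal E(\hat f^{(r)})\le\Phi(t)$.*

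The first bound extends to infinite classes by discretization. Suppose the log-probabilities are $\Lambda$-Lipschitz in a parameter that ranges over the unit ball of $\mathbb R^d$. Aggregating a net of radius $\alpha\eta/\Lambda$ gives excess loss at most
$$\alpha\eta\Big(1+d\log\big(1+2\Lambda/(\alpha\eta)\big)\Big)$$
over the best parameter. This is $\tilde O(d/(NT))$ for masked diffusion and $\tilde O(d/(N\sqrt T))$ for independent masking. Both can be small with a single document.

### 4.2 Lower Bounds

The next lemma hides a value in a document so that it becomes visible exactly when a query in a given antichain is answered. All these queries then test the same piece of information.

**Lemma 6.** *Let $\mathcal A_1,\dots,\mathcal A_r$ be disjoint antichains. Let a topic $U$ take values in a finite set, and let secrets $S_1,\dots,S_r$ take values in a finite abelian group. There is a randomized encoding of $(U,S_1,\dots,S_r)$ as a document $X$ over a finite alphabet such that every token contains $U$, and for every $(V,i)\in\mathcal A_\ell$:*

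*(i) $S_\ell$ is a fixed function of $(X_V,X_i)$;*

*(ii) the law of $X_V$ given the topic and the secrets does not depend on $S_\ell$.*

Together with Theorem 5, this gives our main result.

**Theorem 7.** *For every masking scheme and all $M\ge2$, $N\ge1$,*
$$\frac1e\cdot\frac{\alpha\log M}{N+1}\le\mathcal E^*\le\frac{\alpha\log M}{N+1},\qquad\qquad \frac{\Phi(t)}{44}\le\mathcal H^*\le\Phi(t).$$
*Moreover, $\mathcal E^*/(\alpha t)\to1$ as $M\to\infty$ with $N$ fixed.*

The alphabet in Lemma 6 can be very large. For the standard random schemes, two symbols suffice as long as the corpus is not exponentially large in $T$. We call $\pi$ unimodal with mode $k^*$ if it is nondecreasing up to $k^*$ and nonincreasing afterwards.

**Theorem 8.** *Let $\mu$ be exchangeable, let $\pi$ be unimodal with a mode $k^*\ge2\lceil\log_2(N+1)\rceil+8$, and let $M\ge32$. Then*
$$2^{-21}\,\Phi(t)\le\mathcal H_2^*\le\mathcal E_2^*\le\Phi(t).$$

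Under these conditions, the binary minimax risks of masked diffusion, independent masking at a fixed rate, and fixed-count masking have the respective orders
$$\min\Big\{1,\frac{\log M}{NT}\Big\},\qquad\min\Big\{1,\frac{\log M}{N\sqrt T}\Big\},\qquad\min\Big\{1,\frac{\log M}{N}\Big\}.$$
Thus hiding each token with probability $0.15$ and hiding exactly $15\%$ of the tokens have worst-case sample complexities that differ by a factor of order $\sqrt T$.

In both theorems, the hard classes consist of the exact conditionals of joint laws, and the estimator is unrestricted. Hence neither compatibility of the predictors nor training on another objective avoids the lower bounds.

### 4.3 Empirical Risk Minimization

The chain decomposition also gives an exponential inequality for arbitrary $P$.

**Lemma 9.** *For each query, let $Z_q\in[-\infty,\infty)$ be a function of $(X_V,X_i)$ with $\mathbb E[e^{Z_q}\mid X_V]\le1$. Then*
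$$\mathbb E\exp\Big(\frac1\alpha\sum_q\mu(q)Z_q\Big)\le1.$$

Let $\widehat{\mathcal H}(f)=N^{-1}\sum_nH(f;X^n)$. This compares $f$ with the true conditionals on the training documents, averaged over all masks.

**Theorem 10.** *Let $B=\max\{1,\frac12\log(|\Sigma|NK)\}$. For every scheme and every $P$,*
$$\mathbb E\,\widehat{\mathcal H}(\tilde f)\le\frac12\min_{f\in\mathcal F}\mathcal E(f)+\frac{\alpha\log M}N, \tag{3}$$
$$\mathbb E\,\widehat{\mathcal H}(\tilde f_K)\le\frac12\min_{f\in\mathcal F}\mathcal E(f)+\Big(2\alpha+\frac{4B}K\Big)\frac{\log M}N. \tag{4}$$
*If (RE) holds, $\delta\in(0,1)$ and $N\ge4\delta^{-1}\log M$, then with probability at least $1-\delta$ over the corpus and a new document $X$,*
$$H(\tilde f;X)\le\frac{4\alpha\log M}{\delta N}. \tag{5}$$

For an estimator that must return a member of $\mathcal F$, the bound (5) has no analogue in expectation. To see this, let $\theta\in\{1,2\}$. Let the document be $(\theta,\dots,\theta)$ with probability $\eta$ and all zero otherwise. Let $f^\theta$ be its true predictor, extended to predict $\theta$ whenever a nonzero token is visible. With probability at least $1/e$ the corpus is all zero, and the wrong predictor has $\mathcal H=\eta$. So any such estimator has risk at least $\eta/(2e)$ for some $\theta$, whatever the scheme. Chain aggregation avoids this because it also updates its weights on the visible part of the new document.

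## 5 Conclusion

We determined the distribution-free minimax rate of masked prediction for every fixed masking scheme. For cross-entropy, a document is worth $1/\alpha$ samples. For the Hellinger loss, the sequence $\alpha_r$ determines the rate in all regimes.

These are worst-case statements about each scheme's own test loss, and they do not rank schemes by downstream performance. Chain aggregation is not computationally efficient in general. We have also not determined the rate for every non-exchangeable scheme when the alphabet is fixed.

## A Technical proofs

### A.1 Proof of Proposition 2

We use the following theorem, whose case $r=1$ is due to Dilworth [10].

**Theorem (Greene and Kleitman [12]).** *In a finite poset, the largest size of a union of $r$ antichains equals the minimum of $\sum_C\min(|C|,r)$ over all partitions of the poset into chains $C$.*

First suppose that $\mu(q)=m_q/m$ with integers $m_q$ and $m$. Replace each query $q$ by $m_q$ mutually incomparable copies, and order copies of different queries by $\prec$. The largest union of $r$ antichains in this poset has size $m\alpha_r$.

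Take an optimal chain partition and keep the parts with at least $r$ elements. Each part projects injectively onto a chain of queries. Let $y_C$ be $1/m$ times the number of kept parts that project onto $C$, and set
$$\tau=\sum_Cy_C,\qquad\nu(q)=\sum_{C\ni q}y_C.$$
Then $\nu\le\mu$. In the Greene–Kleitman sum, the kept parts contribute $mr\tau$ and the others contribute $m\sum_q(\mu(q)-\nu(q))$. This proves (2). If $r=1$, every part is kept, so $\nu=\mu$ and $\tau=\alpha$.

For general $\mu$, approximate by rational schemes. The vectors $y$ lie in a fixed compact cube and $\alpha_r$ is continuous in $\mu$, so any subsequential limit has the same properties. Finally, draw $C$ with probability $y_C/\tau$. If $\tau=0$, take the empty chain. ∎

### A.2 Proofs of Lemma 4 and Theorem 5

We may assume that $\tau>0$ and $\mathcal E(f^\circ)<\infty$. Then $f^\circ_q[X]>0$ almost surely for every query that can appear in $C$.

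Let $X^{N+1}$ be an additional independent document. List the pairs $(n,q)$ with $q\in C_n$ by increasing $n$, and within each chain by $\prec$. Take $x=X^n$ in $w_{n,q}$. Then $w_{n,q}(f)$ is the product of the probabilities that $f$ assigned at all earlier pairs. Hence $g_{n,q}[X^n]$ is the ratio of two successive total weights, and the product telescopes:
$$\prod_{n=1}^{N+1}\prod_{q\in C_n}g_{n,q}[X^n]=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}\prod_{n=1}^{N+1}\prod_{q\in C_n}f_q[X^n]\ \ge\ \frac1M\prod_{n=1}^{N+1}\prod_{q\in C_n}f^\circ_q[X^n].$$
Therefore
$$\sum_n\sum_{q\in C_n}\log\frac{p_q[X^n]}{g_{n,q}[X^n]}\le\log M+\sum_n\sum_{q\in C_n}\log\frac{p_q[X^n]}{f^\circ_q[X^n]}.$$

Given the chains, the earlier documents and $X^n_V$, the token $X_i^n$ has law $p_q(\cdot\mid X_V^n)$. So the expectation of each logarithm is an expected KL divergence. In that expectation $X^n$ can be replaced by a new document $X$, because $X^n$ is independent of the chains and the earlier documents. Taking expectations and multiplying by $\tau\eta$ gives
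$$\sum_q\nu(q)\,\eta\sum_{n=1}^{N+1}\mathbb E\big[\mathrm{KL}(p_q\|g_{n,q})\mid q\in C_n\big]\le\tau t+\sum_q\nu(q)\,\mathbb E\,\mathrm{KL}(p_q\|f^\circ_q).$$
The last sum is at most $\mathcal E(f^\circ)$ because $\nu\le\mu$. Convexity of KL in its second argument now proves Lemma 4.

For $r=1$ we have $\nu=\mu$ and $\tau=\alpha$. This proves the first claim of Theorem 5, and also the other claims when $t\le1$.

Now let $t>1$ and $r=\lceil t\rceil$, and assume (RE). By convexity, the bound $h^2\le\min(1,\mathrm{KL})$, Lemma 4 and (2),
$$\mathbb E\,\mathcal H(\hat f^{(r)})\le\tau t+\sum_q\big(\mu(q)-\nu(q)\big)\le\alpha_r.$$
For binary tokens, $\mathrm{KL}(p_q\|\mathrm{Unif})\le\log2<1$, so the same bound holds for $\mathcal E$. ∎

### A.3 Proof of Lemma 6

We use additive secret sharing [1, 16]. For each $\ell$ and each $q'=(V',i')\in\mathcal A_\ell$, independently draw group elements $(b_{q',j})_{j\in V'\cup\{i'\}}$ uniformly subject to their sum being $S_\ell$. Set $b_{q',j}=0$ at the other positions. Token $X_j$ consists of $U$ and all the elements $b_{q',j}$.

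Fix $q=(V,i)\in\mathcal A_\ell$. Summing the shares of $q$ proves (i).

No $q'\in\mathcal A_\ell$ satisfies $V'\cup\{i'\}\subseteq V$. For $q'\ne q$ this is the antichain property, and for $q'=q$ it holds because $i\notin V$. So $X_V$ misses at least one share in every sharing of $S_\ell$. Any proper subset of the shares consists of independent uniform elements, whatever the secret. The remaining sharings do not involve $S_\ell$. This proves (ii). ∎

### A.4 Proof of Theorem 7

The upper bounds follow from Theorem 5. For each lower bound, we construct at most $M$ laws $P_\theta$ and let $\mathcal F$ consist of their true predictors, extended arbitrarily to contexts of probability zero. We then bound the risk averaged over a prior on $\theta$. We use $(1-\eta)^N\ge1/e$.

**Cross-entropy.** Apply Lemma 6 to one antichain of mass $\alpha$. The topic $U$ will be independent of $\theta$, and the secret $S$ will be a function of $(U,\theta)$.

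Fix a query in the antichain. By (ii), the context $X_V$ of the new document is independent of $(\theta,\mathcal D)$. The Bayes risk in KL is a conditional mutual information, so every estimator satisfies
$$\mathbb E\,\mathrm{KL}(p_q\|\hat f_q)\ge I(\theta;X_i\mid X_V,\mathcal D)=I(\theta;X_V,X_i\mid\mathcal D)\ge I(\theta;U,S\mid\mathcal D)=\mathrm{Ent}(S\mid U,\mathcal D).$$
Here $\mathrm{Ent}$ is Shannon entropy. The second inequality holds because $(X_V,X_i)$ determines $(U,S)$.

Take $\theta$ uniform on $\mathbb Z_M$, $U\sim\mathrm{Bernoulli}(\eta)$ and $S=U\theta$. If $U=1$ and all training topics are $0$, then $S$ is conditionally uniform. Hence
$$\mathrm{Ent}(S\mid U,\mathcal D)\ge\eta(1-\eta)^N\log M\ge t/e.$$
Summing over the antichain gives $\mathcal E^*\ge\alpha t/e$.

For the limit, let $b=2^{\lfloor\eta\log_2M\rfloor}$ with $M$ large. Let $\theta$ be a uniform polynomial of degree at most $N$ over $\mathbb F_b$. There are $b^{N+1}\le M$ such polynomials. Take $U$ uniform on $\mathbb F_b$ and $S=\theta(U)$. If $U$ differs from all training topics, then $S$ is conditionally uniform. Thus $\mathcal E^*\ge\alpha(1-N/b)\log b=(1-o(1))\alpha t$.

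**Hellinger loss.** Let $D=\lfloor\log_2M\rfloor$, so that $t\le2\eta D$. Put
$$J=\min(D,N+1),\qquad r=\lfloor D/J\rfloor.$$
Choose $r$ disjoint antichains of total mass $\alpha_r$, and let $\theta$ be uniform on $\mathbb Z_2^{J\times r}$. Each topic $u\in[J]$ has probability $\eta$ and secrets $S_\ell=\theta_{u\ell}$. Any remaining probability goes to a topic $0$ whose secrets are zero. Encode by Lemma 6.

Fix $q=(V,i)\in\mathcal A_\ell$ and a topic $u\in[J]$. With probability at least $1/e$, this topic is absent from the corpus. Condition on that event.

Suppose first that $V\ne\emptyset$, so the context shows the topic. With probability $\eta$ the new document has topic $u$. In that case (ii) shows that $\theta_{u\ell}$ is a fair bit independent of $(\mathcal D,X_V)$. Push $p_q$ and $\hat f_q$ forward through the decoding map in (i). The first becomes the point mass at $\theta_{u\ell}$. The second becomes a law $\hat Q$ determined by $(\mathcal D,X_V)$. By data processing,
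$$h_q^2\ge\frac12\sum_{s\in\mathbb Z_2}\Big(\mathbf 1\{\theta_{u\ell}=s\}-\sqrt{\hat Q(s)}\Big)^2.$$
Each square has mean at least $1/4$, the variance of the indicator. So topic $u$ contributes at least $\eta/4$ to the risk of $q$.

If $V=\emptyset$, push both laws forward to the pair $(U,S_\ell)$. The terms of $h^2$ that belong to topic $u$ are
$$\frac12\sum_{s\in\mathbb Z_2}\Big(\sqrt\eta\,\mathbf 1\{\theta_{u\ell}=s\}-\sqrt{\hat Q(u,s)}\Big)^2,$$
and their mean is again at least $\eta/4$.

Summing over topics and queries gives $\mathcal H^*\ge J\eta\,\alpha_r/(4e)$. If $D\le N+1$, then $r=1$ and $J\eta\ge t/2$. Otherwise $J\eta=1$ and $t\le2(r+1)\le4r$. In both cases (1) gives $J\eta\,\alpha_r\ge\Phi(t)/4$. Since $16e<44$, the proof is complete. ∎

### A.5 Proof of Theorem 8

Only the first inequality needs proof. Put
$$D=\lfloor\log_2M\rfloor\ge5,\quad J=\min(\lfloor D/5\rfloor,N+1),\quad r=\lfloor D/(5J)\rfloor\ge1,\quad j=\lceil\log_2(N+1)\rceil+1.$$
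Then $2(N+1)\le2^j<4(N+1)$ and $k^*\ge2(j+3)$.

**Choice of levels.** By unimodality and Example 3, some interval of at most $r$ levels contains $k^*$ and has mass $\alpha_r$. Delete its levels below $j+3$, and call the remainder $I$. At most $j+3$ levels are deleted. If any is deleted, then $I$ contains all the levels $j+3,\dots,k^*$, each at least as heavy as any deleted level. Hence $\pi(I)\ge\alpha_r/2$.

Let $\ell=|I|\le r$, $b=\ell+3$ and $m=1+\max I$. Then $m\ge j+b$, and $1\le m-k\le\ell$ for every $k\in I$.

**Construction.** A message is a vector
$$z=(u,s,v)\in\mathbb F_2^j\times\mathbb F_2^b\times\mathbb F_2^{m-j-b},$$
and we call $u$ its topic. Designate $J\le2^{j-1}$ topics as special. Each special topic has a parameter $\theta_u\in\mathbb F_2^b\cup\{*\}$, and the other topics have $\theta_u=*$. Draw $z$ with probability $2^{-m}w_\theta(z)$, where
$$w_\theta(z)=\begin{cases}1,&\theta_u=*,\\ 2^b\,\mathbf 1\{s=\theta_u\},&\theta_u\ne*.\end{cases}$$
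The topic is uniform under every $\theta$. The number of parameter values is $(2^b+1)^J\le2^{(r+4)J}\le2^D\le M$.

The document is $X=Gz$, where $G\in\mathbb F_2^{T\times m}$ is common to all documents and known to the estimator. We draw $G$ uniformly, independently of $\theta$ and the messages. Under the prior, the special parameters are independent. Each equals $*$ with probability $1/2$ and is otherwise uniform. It suffices to bound the Bayes risk averaged over $G$, since some $G$ then attains the bound.

**Reduction to two hypotheses.** Let $z=(u,s,v)$ be the message of the new document. Let $\Omega$ be the event that $u$ is special and differs from all training topics. Then
$$\Pr(\Omega)=J2^{-j}(1-2^{-j})^N\ge J\eta/8.$$
On $\Omega$, condition on $G$, on all $N+1$ messages, and on all parameters except $\theta_u$. Then $\theta_u$ is either $*$ or $s$. The two values have equal posterior probability, since $\frac12\cdot1=\frac122^{-b}\cdot2^b$.

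Fix a query $(V,i)$ of level $k\in I$. Let $\beta_*$ and $\beta_s$ be the probabilities that the true conditional assigns to the bit $1-X_i$ under these two values. The estimator's prediction is fixed by the conditioning. So its mean total variation error is at least $(\beta_*-\beta_s)/2$. We now average $\beta_*$ and $\beta_s$ over $G$, keeping the other conditioned variables fixed. Write $G_V$ and $G_i$ for the corresponding rows of $G$.

**The case $\theta_u=s$.** The message $z$ has weight $2^b$. Any $z'\ne z$ agrees with $X_V$ and gives the opposite bit at $i$ with probability $2^{-k-1}$. All weights sum to $2^m$. Therefore
$$\mathbb E_G\,\beta_s\le2^{-b}\,2^m\,2^{-k-1}\le2^{\ell-1-b}=\frac1{16}.$$

**The case $\theta_u=*$.** The message $z$ has weight $1$. Let $W$ be the total weight of the messages $z'\ne z$ with $G_V(z'-z)=0$. Averaging first over the row $G_i$ gives
$$\mathbb E_G\,\beta_*=\mathbb E\,\frac{W}{2(1+W)}\ge\frac14\Pr(W\ge1).$$
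Let $Y\le W$ count those messages whose topic is not special. There are at least $2^{m-1}\ge2^k$ candidates, each counted with probability $2^{-k}$, so $\mathbb EY\ge1$. These events are pairwise independent, because two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Thus $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$, and
$$\Pr(Y\ge1)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac12.$$
Hence $\mathbb E_G\,\beta_*\ge1/8$.

**Conclusion.** Given $\Omega$, the mean total variation error is at least $1/32$. By $h^2\ge\mathrm{TV}^2/2$ and Jensen's inequality, $\mathbb E[h_q^2\mid\Omega]\ge2^{-11}$. Summing over the levels in $I$ gives
$$\mathcal H_2^*\ge2^{-14}J\eta\,\pi(I)\ge2^{-15}J\eta\,\alpha_r.$$
Recall that $t\le2\eta D$. If $J=\lfloor D/5\rfloor$, then $J\ge D/10$ and $J\eta\ge t/20$. Otherwise $J\eta=1$ and $t\le10(r+1)\le20r$. In both cases (1) gives $J\eta\,\alpha_r\ge\Phi(t)/40$. Since $40\cdot2^{15}<2^{21}$, the claim follows. ∎

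### A.6 Proof of Lemma 9

Fix a chain and let $(V,i)$ be its largest query. The variables $Z_q$ for its other queries are functions of $X_V$. Conditioning on $X_V$ and using induction gives $\mathbb E\exp(\sum_{q\in C}Z_q)\le1$ for every fixed chain $C$.

Now take the random chain of Proposition 2 with $r=1$, independent of $X$. Then
$$\frac1\alpha\sum_q\mu(q)Z_q=\mathbb E_C\sum_{q\in C}Z_q.$$
Jensen's inequality in $C$ proves the lemma. ∎

### A.7 Proof of Theorem 10

We combine Lemma 9 with the standard square-root likelihood ratio argument [3, 11, 19]. If $\mathbb Ee^{W_f}\le1$ for every $f\in\mathcal F$, then Jensen's inequality gives
$$\mathbb E\max_fW_f\le\log\sum_f\mathbb Ee^{W_f}\le\log M. \tag{6}$$
Let $f^\circ$ minimize $\mathcal E$ over $\mathcal F$. We may assume that $\mathcal E(f^\circ)<\infty$.

**Proof of (3).** We have
$$\mathbb E\Big[\sqrt{f_q[X]/p_q[X]}\ \Big|\ X_V\Big]=1-h_q^2\le e^{-h_q^2}.$$
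So Lemma 9 applies to $Z_q=\frac12\log(f_q[X]/p_q[X])+h_q^2(f;X)$. The documents are independent, so (6) applies to
$$W_f=\frac N\alpha\Big(\widehat{\mathcal H}(f)-\frac12\big(L(f)-L(p)\big)\Big).$$
Take $f=\tilde f$, and use $L(\tilde f)\le L(f^\circ)$ and $\mathbb E[L(f^\circ)-L(p)]=\mathcal E(f^\circ)$.

**Proof of (4).** Put $\lambda=1/(3B)$ and $\psi(y)=(e^{\lambda y}-1)/\lambda$. We first show that
$$\psi(y)\le2\log\frac{1+e^y}2\qquad\text{for }y\le B. \tag{7}$$
Both sides vanish at $0$. Their derivatives are $e^{\lambda y}$ and $e^{\phi(y)}$, where $\phi(y)=\log\frac{2e^y}{1+e^y}$. The function $\phi$ is increasing and concave, with $\phi(0)=0$, $\phi'(0)=1/2$ and $\phi(1)>1/3$. For $y\le0$ we have $\phi(y)\le y/2\le\lambda y$. For $0\le y\le B$ we have $\phi(y)\ge y\phi(B)/B\ge\lambda y$. Integrating from $0$ proves (7), and the case $y=-\infty$ follows by a limit.

Let
$$Y_q^n=\min\Big\{B,\ \frac12\log\frac{f_q[X^n]}{p_q[X^n]}\Big\}.$$
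By (7), $\mathbb E[e^{\psi(Y_q^n)/2}\mid X_V^n]\le1-h_q^2/2$. Lemma 9 then shows that (6) applies to
$$W'_f=\frac1{2\alpha}\sum_n\sum_q\mu(q)\big(\psi(Y_q^n)+h_q^2(f;X^n)\big).$$
Given the corpus, Jensen's inequality gives
$$\mathbb E\exp\Big(\lambda\sum_q\omega_{nk}(q)Y_q^n\Big)\le\sum_q\mu(q)e^{\lambda Y_q^n}\le\exp\Big(\lambda\sum_q\mu(q)\psi(Y_q^n)\Big).$$
The masks are independent, so (6) also applies to
$$W''_f=\lambda\sum_{n,k}\sum_q\big(\omega_{nk}(q)Y_q^n-\mu(q)\psi(Y_q^n)\big).$$
In the combination $\frac{2\alpha}NW'_f+\frac{3B}{NK}W''_f$, the terms containing $\psi$ cancel. Hence
$$\mathbb E\max_f\Big[\widehat{\mathcal H}(f)+\frac1{NK}\sum_{n,k,q}\omega_{nk}(q)Y_q^n\Big]\le\Big(2\alpha+\frac{3B}K\Big)\frac{\log M}N.$$

It remains to remove the truncation. Since $f_q\le1$,
$$Y_q^n\ge\frac12\log\frac{f_q[X^n]}{p_q[X^n]}-\Big(\frac12\log\frac1{p_q[X^n]}-B\Big)_+.$$
The last term does not depend on $f$. Because $\Pr(p_q[X]<e^{-2s})\le|\Sigma|e^{-2s}$, its mean is at most
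$$\frac12|\Sigma|e^{-2B}\le\frac1{2NK}\le\frac{B\log M}{NK}.$$
Taking $f=\tilde f_K$ and using $L_K(\tilde f_K)\le L_K(f^\circ)$ proves (4).

**Proof of (5).** Let $\xi_f(X)=\min\{1,H(f;X)/\alpha\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, inequality (6) applies to
$$W_f=\sum_n\Big(\tfrac12\mathbb E_X\xi_f(X)-\xi_f(X^n)\Big).$$
Together with (3) and (RE), this gives
$$\mathbb E\,\xi_{\tilde f}(X)\le\frac2\alpha\,\mathbb E\,\widehat{\mathcal H}(\tilde f)+\frac{2\log M}N\le\frac{4\log M}N.$$
The threshold $4\log M/(\delta N)$ is at most $1$ by assumption. Markov's inequality at this threshold proves (5). ∎
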